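# Paid with Open Models: The Generalization Gap Is the Budget of Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts for collaborative machine learning (CML) pay for data with models, and they work by keeping good models away from parties who contribute little. But models can be copied, and many are published by design. This paper determines how much data can be raised when everyone receives the same model and each party privately knows its cost and its task. The answer is the *generalization gap* of the model class: the extent to which a model can be fitted to the $N$ parties at hand beyond how well it serves their population. If a constant fraction of parties is inactive, no incentive-compatible contract collects more than a constant times the gap. Conversely, for every class and population whose gap is at least polylogarithmic in $N$, a menu contract collects the gap up to a logarithmic factor. That factor is unavoidable in general and disappears under a decay condition. Two sharp laws follow. A $d$-parameter linear model that needs $\Theta(\kappa d)$ parties when delivered privately needs $\Theta(\kappa^2d)$ when published. In a standard power-law model whose loss after $M$ samples is $\Theta(M^{-\alpha})$, the best open model that $N$ parties can finance has loss $\Theta(N^{-\alpha/(1+2\alpha)})$.

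## 1 Introduction

Few organizations can afford to train a strong model alone, and CML lets them pool the data or compute that it takes. The obstacle is free riding. If the trained model goes to everybody, each party would like the others to pay for it (Karimireddy, Guo, and Jordan 2022). The established remedy is to give better models to larger contributors (Sim et al. 2020). Wang et al. (2025) turn this remedy into a theory of optimal contracts for parties whose contribution costs are private.

The remedy assumes that a model stays with the party who earned it. Yet free replication, which makes models a cheap reward for the coordinator, is equally available to the recipients. Wang et al. name resale as a limitation of their market interpretation. They also point out that parties may measure performance differently, which adds a second kind of private information. Consider hospitals that train a diagnostic model under a grant requiring publication of the weights. No hospital can be denied the model, and only the hospital itself knows its labeling cost and its patient mix. The classical theory of public goods is discouraging here: a project from which nobody can be excluded raises only $O(\sqrt N)$ from $N$ parties (Mailath and Postlewaite 1990; Xi and Xie 2021).

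A model, however, can be good at some tasks and poor at others. The coordinator can therefore reward a contributor by tilting the one public model toward that contributor's task. How many parties can be rewarded at once depends on how far the model class can overfit them. We show that this capacity characterizes what contracts can achieve. Our contributions are as follows.

- We *characterize the data that an open model can raise* by its generalization gap, for arbitrary model classes and multi-dimensional private types (Theorem 1). The logarithmic loss in the characterization is necessary.
- We *convert the gap into contributions* with two contracts, one using pivot charges and one using entry fees, and prove that one of them always succeeds.
- We *restore the budget constraint exactly*. A parity construction ensures that every published model can be trained from the data actually collected, without disturbing incentives.
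- We *derive sharp laws of openness* for linear regression and for power-law learning curves (Theorems 2 and 3). In particular, the number of parties needed per parameter does not grow with the size of the linear model.

## 2 Problem Setup

**Open Model as the Reward.** There are $N\ge2$ parties. Party $i$ contributes $m_i\ge0$ units of a resource, which we call data, and $M=\sum_i m_i$. No money changes hands. A *release* is a publicly announced procedure that turns the collected data into a published artifact. It may add noise or withhold part of what was learned. Let $\mathcal H_M$ be the set of releases that $M$ units make possible. These sets increase with $M$, and each contains the release $\varnothing$ that publishes nothing.

**Private Costs and Private Tasks.** A party has a per-unit cost $c$ and a task $z$. Let $u(h;c,z)$ be its expected profit when it makes the best use of release $h$. This may involve post-processing the release, or ignoring it and training alone. Thus $u(\varnothing;c,z)$ is the reservation utility of Wang et al. As in their model, contributing $m$ costs $cm$ and brings no direct benefit. The party's incentives are summarized by its *willingness*

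$$w(h)=\frac{u(h;c,z)-u(\varnothing;c,z)}{c},$$

the amount of data that $h$ is worth to it. We assume willingness is bounded, and choose the unit of data so that $0\le w\le1$. We call the function $w$ the party's *type* and impose no further structure on it.

Types $w_1,\dots,w_N$ are private and drawn independently from a known distribution $\mu$ with countable support. With probability $q=\mu(\{0\})\in(0,1)$, a party is *inactive*: it has type $0$ and does not respond to the contract. We write $\bar w(h)=\mathbb E_{w\sim\mu}w(h)$, and $\langle w,x\rangle$ for the mean of $w$ under a lottery $x$ over releases.

**Generalization Gap.** For independent $w_1,w_2,\ldots\sim\mu$ and a set $H$ of releases, define

$$S_n(h)=\sum_{i=1}^n\big(w_i(h)-\bar w(h)\big),\qquad G_n(H)=\mathbb E\sup_{h\in H}S_n(h),\qquad g_n(H)=\frac{G_n(H)}{n}.$$

The quantity $g_n(H)\in[0,1]$ is the usual one-sided uniform generalization gap, with parties in the role of sample points. Its total, $G_n(H)$, is measured in units of data.

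## 3 Optimal Contracting with Open Models

**Contracts.** A contract maps reported types, possibly at random, to contributions $m_1,\dots,m_N$ and one release $h$. A party that reports $0$ contributes nothing. A contract is a *menu* if each contribution is a deterministic function of that party's own report. Menus are the form of contract studied by Wang et al. Our upper bounds cover all contracts, and our constructions are menus.

**Incentive Compatibility and Individual Rationality.** A contract is *incentive compatible* (IC) if, for all $i$ and all types $w,w'$,

$$\mathbb E[w(h)-m_i\mid i\text{ reports }w]\ \ge\ \mathbb E[w(h)-m_i\mid i\text{ reports }w'],\tag{1}$$

where the other parties report truthfully. Staying out amounts to reporting $0$, so the case $w'=0$ is individual rationality. A party that stays out still enjoys the release.

**Budget Constraint.** A contract is *feasible* if $h\in\mathcal H_M$ in every realization.

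**Coordinator's Objective.** The coordinator wants an accurate model, and hence a large $M$. Our main result says how large $M$ can be. Section 6 applies it to the accuracy of the model that is actually published.

**Theorem 1 (The gap is the budget).** *Let $H$ be a set of releases and $G=G_N(H)$.*

*(a) Every IC contract whose releases lie in $H$ satisfies*

$$\mathbb E M\le\min\Big\{\frac Gq,\ \ G+\frac12\sqrt{N/q}\Big\}.$$

*(b) Let $H$ be finite with $G>0$, and put*

$$R=\frac{G}{16\ln(8N/G)}.$$

*If $g_{KN}(H)\le g_N(H)/2$ for an integer $K\ge2$, one may instead put $R=G/(4\ln(eK))$. Suppose that $R\ge64\ln N$ and $H\subseteq\mathcal H_{R/10}$. Then there is a feasible IC menu that, with probability at least $1-N^{-2}$, collects $M\ge R/10$ and makes a release from $H$.*

The bounds do not depend on the number of types or releases. Finiteness in (b) is harmless, since finite subsets of any class approximate its $G_N$ arbitrarily well. We call $g_{KN}\le g_N/2$ the *decay condition*. It holds with constant $K$ whenever $g_n$ is of the order of a fixed negative power of $n$ for $n\ge N$. For fixed $q$, parts (a) and (b) then match up to a constant.

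Sections 4 and 5 develop the two parts. All proofs are in Appendix A.

## 4 Limits of Contracting

A party can always imitate an inactive one. It therefore pays at most for the difference that its own report makes to the release.

**Proposition 1.** *Let $N_0$ be the number of inactive parties and $D=N-N_0/q$. Every IC contract satisfies*

$$\mathbb EM\le\mathbb E[S_N(h)]+\mathbb E[\bar w(h)D].\tag{2}$$

*The last term is at most $\frac12\sqrt{N/q}$. If the releases lie in $H$, it is also at most $\frac{1-q}{q}G_N(H)$.*

This gives Theorem 1(a). Since more data makes more releases possible, the ceiling for feasible contracts takes the form of a fixed-point condition.

**Corollary 1.** *Suppose $M_0\ge\sqrt{N/q}$ and $G_N(\mathcal H_M)\le M/4$ for all $M\ge M_0$. Then every feasible IC contract has $\mathbb EM\le8M_0$.*

Generalization bounds now become limits on fundraising. For example, let a target be drawn from any prior on a class of $\pm1$-valued functions, and let a task be a test point $z$. Let $y_z(h)$ be the *advantage* of the best guess of the label of $z$ given the published artifact, meaning twice its success probability minus one.

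**Proposition 2.** *If the class has VC dimension $d\ge1$ and types have the form $w=\theta y_z$ with $\theta\in[0,1]$, then every IC contract has $\mathbb EM=O(\sqrt{Nd}/q)$, whatever it publishes.*

## 5 Contracting with Private Costs and Tasks

The converse faces two difficulties. Overfitting creates value for contributors, but the coordinator does not know whose value it is or how much to charge for it. In addition, the contributions must always suffice to train the promised release. Following the plan of Wang et al., we separate the two by passing through a problem in first moments.

### 5.1 First-moment problem

Fix a finite $H$. A *first-moment contract* consists of a map $x$ from report profiles to lotteries on $H$, and charges $P(w)\in[0,1]$ with $P(0)=0$. It must satisfy (1) with $m_i$ equal to the charge for $i$'s report, but it need not be feasible. Its *yield* is $N\,\mathbb EP(w)$.

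The proportional assignment of Wang et al. restores feasibility by rescaling each party's reward separately, which is impossible with one shared release. Canceling the release whenever contributions fall short also fails, because the chance of cancellation then depends on the reports. We instead cancel on a slightly larger event that is independent of any two reports.

**Proposition 3 (Parity assignment).** *Let $(x,P)$ be a first-moment contract on $H$ with yield at least $R\ge64\ln N$, and let $H\subseteq\mathcal H_{R/10}$. Then there is a feasible IC menu with the following behavior. With probability $N^{-2}$ it releases $\varnothing$. Otherwise it collects $M\ge R/10$ and makes a release from $H$, which is drawn from $x$ with probability at least $1-1/N$.*

It remains to find a first-moment contract with a large yield.

### 5.2 Yield analysis

**Pivot Contracts.** For $n\ge N$, fill $n$ slots with the $N$ reports and $n-N$ *phantom* types drawn from $\mu$. Release

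$$h_n\in\arg\max_{h\in H}S_n(h),$$

breaking ties by a fixed order. This is the release that overfits the slots most. Charge each party its expected Clarke payment, which is the loss that its report imposes on the rest of this objective. Let $r_n$ be the mean charge per party.

A single $r_n$ can be zero. The next result shows that the charges cannot all be small over a range of $n$ on which the gap decays.

**Proposition 4.** *Each pivot contract is a first-moment contract with yield $Nr_n$. For every $n'>N$,*

$$\max_{N<n\le n'}r_n\ \ge\ \frac{g_N(H)-g_{n'}(H)-1/N}{1+\ln(n'/N)}.$$

**Entry Fees.** If the gap does not decay, a report keeps its influence even among many phantoms. If the pivot charges are also small, parties obtain that influence almost for free, and we can sell it for an entry fee. Parties who decline the fee are replaced by phantoms, whose distribution is determined by a fixed point.

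**Proposition 5.** *For every $n\ge N$ and $\varepsilon\in(0,1)$, there is a first-moment contract on $H$ with yield at least*

$$N\cdot\frac{g_n(H)-r_n-\varepsilon-1/(4\sqrt n)}{2\ln(1/\varepsilon)}.$$

Theorem 1(b) follows by comparing $g_N$ with $g_n$ at $n\approx\max\{N,4/g_N^2\}$ and applying whichever proposition fits.

**Tightness.** The logarithm in Theorem 1(b) is necessary at every scale of the gap.

**Proposition 6.** *For every $N\ge2$ and integer $k\ge1$, there are a distribution $\mu$ with $q\ge1/2$ and a finite class $H\ni\varnothing$ with $k2^{-k-2}\le g_N(H)\le k2^{-k-1}$, such that every IC contract with releases in $H$ has $\mathbb EM\le20\,G/\ln(8N/G)$, where $G=G_N(H)$.*

**Publishing the Full Model.** When the gap is much larger than the data requirement, the coordinator rarely needs to tilt the model at all.

**Corollary 2.** *Fix $q$. Consider a sequence of instances in which $\mathcal H_M=\{\varnothing\}$ for $M<M_N$, and $\mathcal H_M$ equals a finite class $H^N$ for $M\ge M_N$. Let $G$ and $R$ be as in Theorem 1 for $H^N$.*

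*(a) If $M_N/G\to\infty$, feasible IC contracts publish nothing with probability tending to $1$.*

*(b) If $(M_N+\ln N)/R\to0$, feasible IC menus can publish any prescribed release in $H^N$, such as the undegraded model, with probability tending to $1$.*

For a single yes-or-no project with a fixed value distribution, $G_n=\Theta(\sqrt n)$, and we recover the $\sqrt N$ threshold of Xi and Xie (2021).

## 6 Applications

In both applications, a party's profit is its accuracy on its own task, a number in $[0,1]$ computed from the release alone. The inverse cost $\theta=1/c$ is independent of the task. It has a fixed, finitely supported distribution on $[0,1]$, with $\Pr(\theta=0)=q$. Constants may depend on this distribution. Parties process the release optimally, so withheld accuracy cannot be recovered by post-processing.

### 6.1 Linear Regression Case

Let $\beta\sim\mathcal N(0,I_d)$ with $d\ge2$. One unit of data is a linear measurement with noise variance $\kappa\ge1$. Measurements are spread evenly over the coordinates, so $M$ units reveal $\beta+\mathcal N(0,(\kappa d/M)I_d)$. A task is a vector $z$ uniform on $\{\pm d^{-1/2}\}^d$. Accuracy on $z$ is one minus the mean squared error in predicting $\langle z,\beta\rangle$. The full model has accuracy $a(M)=M/(M+\kappa d)$ on every task, and nobody would train alone.

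**Theorem 2 (Square law).** *For every $\varepsilon\in(0,1)$ there is a constant $C$, independent of $d$ and $\kappa$, such that the following hold.*

*(a) If $N\ge C\kappa^2d$, some feasible IC menu publishes a model with expected accuracy at least $1-\varepsilon$ on every task.*

*(b) If $N\le\kappa^2d/4$, every feasible IC contract has $\mathbb E\,a(M)\le4/\sqrt{qd}$.*

**Openness squares the number of parties needed per parameter.** For large $d$, three ways of rewarding compare as follows.

| Reward | Parties needed for constant accuracy |
|---|---|
| Privately delivered models | $\Theta(\kappa d)$ |
| One open model, optimally tilted | $\Theta(\kappa^2d)$ |
| One open model, equally accurate on all tasks | $\Omega(\kappa^2d^2)$ |

In the first row, a small constant charge for access raises $\Theta(N)$, and no contract raises more than $N$ in expectation. In the last row $G_N\le\sqrt N/4$, so Theorem 1(a) applies. Describing an open model by a single accuracy level therefore overstates the required population by a factor of order $d$.

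### 6.2 Power-law Case

We use the learning-curve model of Hutter (2021). Fix $\alpha\in(0,1)$. Skills $j=1,2,\dots$ have frequencies $\pi_j\propto j^{-1/(1-\alpha)}$ and independent uniform $\pm1$ labels. Each whole unit of data is an independent draw $j\sim\pi$ together with its label. A task is a skill drawn from $\pi$, and accuracy on it is the advantage $y_j(h)$. The loss of a release is $\sum_j\pi_j(1-y_j(h))$. The full model trained on $M$ samples has loss $\Theta(M^{-\alpha})$.

**Theorem 3 (Scaling law for open models).** *The infimum, over feasible IC contracts, of the expected loss of the published model is*

$$\Theta\big(N^{-\alpha/(1+2\alpha)}\big),$$

*with constants that may depend on $\alpha$. Menus attain this rate.*

**Slowly learned tasks lose the least from openness.** The best open model performs like one trained on $N^{1/(1+2\alpha)}$ samples, while private delivery raises $\Theta(N)$. For $\alpha=0.1$, close to the data exponent that Kaplan et al. (2020) report for language models, this is about $N^{0.83}$. The contract publishes all common skills and bargains only over those at the frontier of what the data can teach.

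## 7 Conclusion

Model rewards can survive copying. An open model pays its contributors by fitting them better than it fits their population, and the capacity of the class to do this determines the data it can raise, up to a logarithmic factor that cannot be removed. Bounds from learning theory thus give both contracts and impossibility results. Appendix B discusses earlier work and the limits of the analysis.

## A Theoretical Proofs

Besides Brouwer's fixed-point theorem, we use the following standard facts (see Boucheron, Lugosi, and Massart 2013). Below, $\sigma_i$ are independent uniform signs.

- **(F1)** A function of $N$ independent variables that changes by at most $1$ when one variable changes has variance at most $N/4$.
- **(F2)** A sum of independent $[0,1]$-valued variables with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
- **(F3)** Symmetrization: $G_N(H)\le2\,\mathbb E\sup_{h\in H}\sum_i\sigma_iw_i(h)$.
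- **(F4)** Contraction: for bounded $T\subset\mathbb R^N$ and $1$-Lipschitz maps $\phi_i$, we have $\mathbb E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.
- **(F5)** For a $\pm1$-valued class $\mathcal F$ of VC dimension $d\ge1$ and any points $z_1,\dots,z_N$, we have $\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i)\le C\sqrt{Nd}$ with $C$ absolute.

### A.1 Limits of Contracting

**Proof of Proposition 1 and Theorem 1(a).** Taking $w'=0$ in (1) gives

$$\mathbb E[m_i\mid w_i=w]\le\mathbb E[w(h)\mid w_i=w]-\mathbb E[w(h)\mid w_i=0].$$

Averaging over $w\sim\mu$,

$$\mathbb Em_i\le\mathbb E\,w_i(h)-\mathbb E[\bar w(h)\mid w_i=0]=\mathbb E\Big[w_i(h)-\frac{\mathbf 1\{w_i=0\}}{q}\,\bar w(h)\Big].\tag{3}$$

Summing over $i$ gives (2).

The variable $D$ has mean zero and variance $N(1-q)/q$. Since $0\le\bar w\le1$,

$$\mathbb E[\bar w(h)D]\le\mathbb ED_+=\tfrac12\mathbb E|D|\le\tfrac12\sqrt{N/q}.$$

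For a fixed release $h'$, an active party has mean willingness $\bar w(h')/(1-q)$. Hence

$$\mathbb E[S_N(h')\mid N_0]=\Big(\frac{N-N_0}{1-q}-N\Big)\bar w(h')=\frac q{1-q}\,\bar w(h')D.$$

It follows that $\sup_{h'\in H}\bar w(h')D\le\frac{1-q}q\,\mathbb E[\sup_HS_N\mid N_0]$. Taking expectations gives the last claim of the proposition. Theorem 1(a) follows from these bounds and $\mathbb ES_N(h)\le G_N(H)$. ∎

**Proof of Corollary 1.** For $k\ge0$, let $M_k=2^kM_0$ and $F_k=\sup_{\mathcal H_{M_k}}S_N$. Then $\mathbb EF_k\le M_k/4$, and $\operatorname{Var}F_k\le N/4$ by (F1).

In a given realization, take the least $k$ with $M\le M_k$. Then $M_k\le2M+M_0$. By feasibility and the inequality $(s-t)_+\le s^2/(4t)$ for $t>0$,

$$S_N(h)\le F_k\le\tfrac38M_k+\big(F_k-\mathbb EF_k-\tfrac18M_k\big)_+\le\tfrac34M+\tfrac38M_0+\sum_{j\ge0}\frac{2(F_j-\mathbb EF_j)^2}{M_j}.$$

The last sum has expectation at most $N/M_0\le M_0$. Proposition 1 now gives

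$$\mathbb EM\le\tfrac34\mathbb EM+\big(\tfrac38+1+\tfrac12\big)M_0.$$

Since $\mathbb EM\le N$ is finite by (3), we obtain $\mathbb EM\le7.5M_0$. ∎

**Proof of Proposition 2.** Let $\mathcal F$ be the class, and let $\hat f_h$ be the posterior mean of the target given the artifact published by $h$. Then $y_z(h)=\mathbb E|\hat f_h(z)|$. On $z_1,\dots,z_N$, every realization of $\hat f_h$ agrees with a member of $\operatorname{conv}\mathcal F$. By (F3), the gap of the set of all releases is at most

$$2\,\mathbb E\sup_{f\in\operatorname{conv}\mathcal F}\sum_i\sigma_i\theta_i|f(z_i)|\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i)\le2C\sqrt{Nd}.$$

The first inequality uses (F4) and the fact that a linear function has the same supremum on $\mathcal F$ and on its convex hull. The second is (F5). Now apply Theorem 1(a). ∎

### A.2 Contracting with Private Costs and Tasks

**Proof of Proposition 3.** Since $64\ln N\le R\le N$, we have $N>40$. Put

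$$L=N^2,\qquad\rho=\frac{L-1}{L-1+N}\ge1-\frac1N\ge\frac45.$$

*Step 1: The stopping event.* Split the parties into three fixed groups, each of size at least $N/4$. Call a group *short* if the charges $P$ of its reports sum to less than $R/8$. By (F2), under truthful reports group $k$ is short with probability $b_k\le e^{-R/32}\le1/L$.

Give each group a symbol $\xi_k\in\mathbb Z_L$. If the group is short, set $\xi_k=0$. Otherwise, using fresh randomness, let $\xi_k$ be $0$ with probability $(1/L-b_k)/(1-b_k)$, and each nonzero value with probability $(1/L)/(1-b_k)$. The symbol of a truthful group is then uniform. We *stop* if

$$\xi_1+\xi_2+\xi_3\equiv0\pmod L,$$

and *go* otherwise. For any two parties, some group contains neither. Hence, conditional on arbitrary reports by any one or two parties, with the others truthful, the probability of stopping is exactly $1/L$.

*Step 2: The menu.* Write $\mathbf w$ for the report profile and define the lotteries

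$$x_j^{\rm stop}(w)=\mathbb E[x(\mathbf w)\mid w_j=w,\ \text{stop}].$$

A party reporting $w$ contributes $\rho P(w)$. On stop, release $\varnothing$. On go, draw the release from

$$\rho\,x(\mathbf w)+\frac{\rho}{L-1}\sum_{j=1}^Nx_j^{\rm stop}(w_j).$$

The weights sum to one by the choice of $\rho$.

*Step 3: Feasibility.* If all three groups are short, we stop. So on go some group is not short, and $M\ge\rho R/8\ge R/10$. The release then lies in $H\subseteq\mathcal H_M$. This holds for every report profile.

*Step 4: Incentives.* Suppose party $i$ reports $w$. The terms $x(\mathbf w)$ and $x_i^{\rm stop}$ together contribute

$$\rho\,\mathbb E[x(\mathbf w)\mathbf 1_{\rm go}\mid w_i=w]+\frac\rho L\,x_i^{\rm stop}(w)=\rho\,\mathbb E[x(\mathbf w)\mid w_i=w]$$

to the distribution of the release. By Step 1, each $j\ne i$ contributes $\frac\rho L\mathbb E\,x_j^{\rm stop}(w_j)$, and stopping contributes mass $1/L$ at $\varnothing$. Neither depends on $w$.

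Thus each type's payoff from each report is $\rho$ times its payoff under $(x,P)$, plus a term independent of the report. Condition (1) is preserved. ∎

**Proof of Proposition 4.** For $Z\in\mathbb R^H$, let $\Phi(Z)=\max_HZ$, and let $h(Z)$ be the first maximizer in the fixed order.

*Step 1: Incentives.* Let $Z=\sum_{k<n}w_k-n\bar w$, with the $w_k$ drawn independently from $\mu$. A party reporting $w$ faces the lottery $x_n(w)$, defined as the law of $h(Z+w)$. Its charge is

$$p_n(w)=\mathbb E\big[\Phi(Z)-Z(h(Z+w))\big]\ge0.$$

Note that $p_n(0)=0$ and $r_n=\mathbb Ep_n(w)$. Type $w$ reporting $w'$ obtains $\mathbb E[(Z+w)(h(Z+w'))-\Phi(Z)]$. This is maximized at $w'=w$, where it equals

$$U_n(w)=\langle w,x_n(w)\rangle-p_n(w)=\mathbb E[\Phi(Z+w)-\Phi(Z)]\in[0,1].$$

In particular $p_n(w)\le1$, so we have a first-moment contract.

*Step 2: A bound for one $n$.* Put $b_n=\mathbb E\,\bar w(h_n)\in[0,1]$. The slots are exchangeable and $h_n$ depends only on their sum. Therefore

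$$\mathbb E\,w_n(h_n)=g_n+b_n.\tag{4}$$

We have $Z=S_n-w_n=S_{n-1}-\bar w$. The first expression gives $\mathbb EZ(h_n)=(n-1)g_n-b_n$. The second gives $\mathbb E\Phi(Z)\ge\mathbb EZ(h_{n-1})=(n-1)g_{n-1}-b_{n-1}$. Subtracting,

$$r_n\ge(n-1)(g_{n-1}-g_n)+b_n-b_{n-1}.\tag{5}$$

*Step 3: Telescoping.* Summation by parts gives

$$\sum_{n=N+1}^{n'}\frac{b_n-b_{n-1}}{n-1}=\frac{b_{n'}}{n'-1}+\sum_{n=N+1}^{n'-1}\frac{b_n}{n(n-1)}-\frac{b_N}N\ge-\frac1N.$$

Dividing (5) by $n-1$ and summing, we get

$$\sum_{n=N+1}^{n'}\frac{r_n}{n-1}\ge g_N-g_{n'}-\frac1N.$$

The claim follows because $r_n\ge0$ and the weights $1/(n-1)$ sum to at most $1+\ln(n'/N)$. ∎

**Proof of Proposition 5.** We keep the notation $x_n,p_n,U_n,b_n$. Let the fee $f$ be $+\infty$ with probability $1/2$, and let its remaining mass have density $1/(2f\ln(1/\varepsilon))$ on $[\varepsilon,1]$.

*Step 1: The fixed point.* For a lottery $y$ on $H$, define

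$$t_y(w)=U_n(w)-\langle w,y\rangle\le1,\qquad\lambda_y(w)=\Pr(f\le t_y(w))\in[0,\tfrac12].$$

These are the gain from entering and the probability of entering, when staying out yields $y$. The map

$$y\mapsto\frac{\mathbb E[(1-\lambda_y(w))\,x_n(w)]}{\mathbb E[1-\lambda_y(w)]}$$

sends the simplex of lotteries on $H$ to itself. It is continuous by dominated convergence, since the fee has no finite atoms. Let $y$ be a fixed point, and drop the subscripts on $t$ and $\lambda$. Let $\nu$ be the distribution proportional to $(1-\lambda)\mu$. Then $y=\mathbb E_{w\sim\nu}x_n(w)$.

*Step 2: The contract.* For each party, draw an independent fee $f$. If its report $w$ satisfies $f\le t(w)$, put $w$ in its slot and record a bill of $p_n(w)+f$. Otherwise fill its slot with a fresh draw from $\nu$ and record a bill of $0$. Fill the other $n-N$ slots from $\mu$ and release $h_n$. Let $P(w)$ be the expected bill for report $w$.

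Every bill is at most $p_n(w)+U_n(w)\le1$. Also $P(0)=0$, because $t(0)=0$.

The slot of a truthful party has law $\lambda\mu+\mathbb E[1-\lambda]\,\nu=\mu$. So a party that enters with report $w'$ faces $x_n(w')$, and one that does not enter faces $y$. Given $f$, no report earns type $w$ more than $\max\{U_n(w)-f,\langle w,y\rangle\}$, and the truth earns exactly this. Averaging over $f$ proves (1).

*Step 3: The value of staying out.* Let $\varphi(w)=\langle\bar w,x_n(w)\rangle$. Then $\varphi(w_k)=\mathbb E[\bar w(h_n)\mid w_k]$ for each slot $k$, and $\mathbb E\varphi=b_n$. The $n$ variables $\varphi(w_k)-b_n$ are projections of $\bar w(h_n)-b_n$ onto mutually orthogonal subspaces of $L^2$. Hence

$$n\operatorname{Var}\varphi\le\operatorname{Var}\bar w(h_n)\le\tfrac14.$$

Since $\lambda\in[0,\frac12]$ has standard deviation at most $\frac14$,

$$\langle\bar w,y\rangle-b_n=-\frac{\operatorname{Cov}(\lambda,\varphi)}{\mathbb E[1-\lambda]}\le2\cdot\frac14\cdot\frac1{2\sqrt n}=\frac1{4\sqrt n}.$$

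*Step 4: The yield.* By (4), $\mathbb EU_n(w)=g_n+b_n-r_n$. With Step 3, this gives $\mathbb E\,t(w)\ge g_n-r_n-1/(4\sqrt n)$. Finally,

$$P(w)\ge\mathbb E_f\big[f\,\mathbf 1\{f\le t(w)\}\big]=\frac{(t(w)-\varepsilon)_+}{2\ln(1/\varepsilon)}.$$

Taking the expectation over $w$ completes the proof. ∎

**Proof of Theorem 1(b).** By Proposition 3, it suffices to find a first-moment contract with yield at least $R$. Put $g=g_N(H)$. Since $G\ge R\ge4$, we have $1/N\le g/4$.

Under the decay condition, Proposition 4 with $n'=KN$ gives yield at least $N(g/4)/(1+\ln K)$, as required.

In general, let $n'=\max\{N,\lceil4/g^2\rceil\}$. Then $1/(4\sqrt{n'})\le g/8$ and $n'/N\le5/g^2$. There are three cases.

1. Suppose $g_{n'}\le g/2$. Then $n'>N$, and Proposition 4 gives a yield per party of at least $(g/4)/(1+\ln(5/g^2))\ge g/(8\ln(8/g))$.
2. Suppose $r_{n'}\ge g/8$. Then the pivot contract with $n'$ slots yields at least $g/8$ per party.
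3. Otherwise $g_{n'}>g/2$ and $r_{n'}<g/8$. Proposition 5 with $n=n'$ and $\varepsilon=g/8$ gives at least $(g/8)/(2\ln(8/g))$ per party.

In each case the yield is at least $Ng/(16\ln(8/g))=R$. ∎

**Proof of Proposition 6.** There are $2N$ equally likely tasks. A release is a subset $h$ of tasks, and a party with task $z$ has $w(h)=\theta\mathbf 1\{z\in h\}$. Independently of $z$, let $\theta=\theta_j:=2^{j-k}$ with probability $2^{-j-1}$ for $j=1,\dots,k$, and $\theta=\theta_0:=0$ otherwise. Then $q\ge1/2$ and $\mathbb E\theta=k2^{-k-1}$.

Clearly $g_N\le\mathbb E\theta$. The release consisting of the parties' tasks serves all of them and has $\bar w\le\mathbb E\theta/2$. Hence $g_N\ge\mathbb E\theta/2$.

Fix an IC contract, a party and a task $z$. Let $y_j$ be the probability that $z\in h$, and $P_j$ the expected contribution, when the party reports $(\theta_j,z)$. Then $P_0=0$, and (1) gives

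$$\theta_{j-1}(y_j-y_{j-1})\le P_j-P_{j-1}\le\theta_j(y_j-y_{j-1}).$$

So $y_j$ is nondecreasing, and the expected contribution given $z$ is at most

$$\sum_{j=1}^k\theta_j\Pr(\theta\ge\theta_j)(y_j-y_{j-1})\le2^{-k}.$$

Therefore $\mathbb EM\le N2^{-k}\le4G/k$. The claim follows from $\ln(8N/G)\le(k+5)\ln2\le5k$. ∎

**Proof of Corollary 2.** For (a), publication requires $M\ge M_N$. By Theorem 1(a) and Markov's inequality, this has probability at most $G/(qM_N)$.

For (b), let $h^\circ$ be the prescribed release and $\delta=\max\{10M_N,64\ln N\}/R$, which tends to $0$. For large $N$, the proof of Theorem 1(b) gives a first-moment contract $(x,P)$ with yield at least $R$. Use $x$ with probability $\delta$, release $h^\circ$ otherwise, and charge $\delta P$. This is a first-moment contract with yield at least $\delta R$. Proposition 3 turns it into a feasible IC menu that releases $h^\circ$ with probability at least $1-\delta-2/N$. ∎

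### A.3 Applications

Write $\bar\theta=\mathbb E\theta$ and $s=\mathbb E\theta^2>0$. The symbol $\asymp$ denotes equality up to positive constant factors.

Let $A$ be a bounded random symmetric $d\times d$ matrix with $\mathbb E\operatorname{tr}A=0$ that is not almost surely zero. Its positive part satisfies $2\,\mathbb E\operatorname{tr}A_+=\mathbb E\operatorname{tr}|A|$. Applying the Hölder and Cauchy–Schwarz inequalities to the eigenvalues gives

$$\frac{(\mathbb E\operatorname{tr}A^2)^{3/2}}{(\mathbb E\operatorname{tr}A^4)^{1/2}}\le2\,\mathbb E\operatorname{tr}A_+\le\big(d\,\mathbb E\operatorname{tr}A^2\big)^{1/2}.\tag{6}$$

We also use (6) for scalars, with $d=1$.

**Proof of Theorem 2.**

*Step 1: The releases.* For a release, let $Q$ be the covariance matrix of the posterior mean of $\beta$. Its accuracy on $z$ is $z^\top Qz$. By the law of total variance, a release in $\mathcal H_M$ has $0\preceq Q\preceq a(M)I$. Every such $Q$ is attainable: in an eigenbasis of $Q$, add suitable independent Gaussian noise to each coordinate of the observation, or omit that coordinate. Consequently

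$$G_n(\mathcal H_M)=a(M)\,\mathbb E\operatorname{tr}(A_n)_+,\qquad A_n=\sum_{i\le n}B_i,\qquad B_i=\theta_iz_iz_i^\top-\frac{\bar\theta}dI.$$

*Step 2: The gap.* The $B_i$ are independent with $\mathbb EB_i=0$, $\|B_i\|\le1$ and $\mathbb EB_i^2=(s/d-\bar\theta^2/d^2)I$. Since $d\ge2$, this gives $ns/2\le\mathbb E\operatorname{tr}A_n^2\le n$.

In the expansion of $\mathbb E\operatorname{tr}A_n^4$, terms in which an index appears exactly once vanish. Using $\operatorname{tr}(B_iB_jB_iB_j)\le\operatorname{tr}(B_i^2B_j^2)$, we obtain for $n\ge d$

$$\mathbb E\operatorname{tr}A_n^4\le n+3n^2\operatorname{tr}\big[(\mathbb EB_1^2)^2\big]\le n+\frac{3n^2}d\le\frac{4n^2}d.$$

By (6), $\mathbb E\operatorname{tr}(A_n)_+\le\frac12\sqrt{nd}$ for all $n$, and $\mathbb E\operatorname{tr}(A_n)_+\asymp\sqrt{nd}$ for $n\ge d$.

*Step 3: Part (b).* If $N\le\kappa^2d/4$, then for all $M$,

$$G_N(\mathcal H_M)\le\frac M{\kappa d}\cdot\frac{\sqrt{Nd}}2\le\frac M4.$$

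Corollary 1 gives $\mathbb EM\le8\sqrt{N/q}\le4\kappa\sqrt{d/q}$. The claim follows from $a(M)\le M/(\kappa d)$.

*Step 4: Part (a).* Put $\eta=\varepsilon/3$ and $M^*=\kappa d/\eta$, so that $a(M^*)\ge1-\eta$. Consider the releases

$$Q=a(M^*)\big((1-\eta)I+\eta\Pi\big),$$

where $\Pi$ is an orthogonal projection. The multiple of the identity contributes a mean-zero term to $S_n$ that does not depend on $\Pi$. So this class has $G_n=\eta\,a(M^*)\,\mathbb E\operatorname{tr}(A_n)_+\asymp\eta\sqrt{nd}$ for $n\ge d$.

There are finitely many types. Keeping one maximizer for each profile of $N$ types gives a finite class $H$ with the same $G_N$ and no larger $G_{KN}$. Thus the decay condition holds with a constant $K$, and we may take $R\asymp\eta\sqrt{Nd}$.

If $N\ge C\kappa^2d$ with $C$ large enough, then $R\ge10M^*$ and $R\ge64\ln N$. Theorem 1(b) applies, and the expected accuracy on every task is at least $(1-\eta)^2(1-N^{-2})\ge1-\varepsilon$. ∎

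**Proof of Theorem 3.** Skill $j$ appears in $M$ units of data with probability

$$\ell_j(M)=1-(1-\pi_j)^{\lfloor M\rfloor}\le\min\{1,M\pi_j\}.$$

Unseen labels are independent of the data, so every $h\in\mathcal H_M$ has $y_j(h)\le\ell_j(M)$. Publishing the observed labels of a set $T$ of skills gives $y_j=\ell_j(M)\mathbf 1\{j\in T\}$. Since $\pi_j\le j^{-1/(1-\alpha)}$, comparison with an integral gives

$$\sum_j\min\{1,M\pi_j\}\le M^{1-\alpha}/\alpha.\tag{7}$$

*Step 1: No contract does better.* Fix a feasible IC contract. Put $\bar M=\mathbb EM$ and $\bar y_j=\mathbb E\,y_j(h)\le\min\{1,\bar M\pi_j\}$. The expected loss is $\Lambda=\sum_j\pi_j(1-\bar y_j)$. Summing (3) over the parties gives

$$\bar M\le\sum_j\mathbb E[Y_j\,y_j(h)],\qquad Y_j=\sum_{i=1}^N\Big(\theta_i\mathbf 1\{z_i=j\}-\frac{\bar\theta\pi_j}q\mathbf 1\{\theta_i=0\}\Big).$$

Each $Y_j$ has mean zero and variance at most $N(\pi_j+\pi_j^2/q)\le2N\pi_j/q$. Also $\operatorname{Var}y_j(h)\le\bar y_j(1-\bar y_j)$. Applying Cauchy–Schwarz twice and then (7),

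$$\bar M\le\sqrt{\frac{2N}q}\sum_j\sqrt{\pi_j(1-\bar y_j)}\,\sqrt{\bar y_j}\le\sqrt{\frac{2N\Lambda\bar M^{1-\alpha}}{q\alpha}}.$$

Hence

$$\bar M^{1+\alpha}\le\frac{2N\Lambda}{q\alpha}.\tag{8}$$

Every skill $j\ge(2\bar M)^{1-\alpha}$ has $\bar y_j\le1/2$. Summing their frequencies gives $\Lambda=\Omega(\max\{1,\bar M\}^{-\alpha})$. If $\bar M\le1$, then $\Lambda=\Omega(1)$. Otherwise (8) gives $\Lambda=\Omega\big((N\Lambda)^{-\alpha/(1+\alpha)}\big)$, which rearranges to $\Lambda=\Omega(N^{-\alpha/(1+2\alpha)})$.

*Step 2: A menu attains the rate.* Let $M^*=\lfloor\eta N^{1/(1+2\alpha)}\rfloor$, where the constant $\eta\in(0,1)$ is chosen below, and take $N$ large. Put $J=\lceil(M^*)^{1-\alpha}\rceil$ and $B=\{J+1,\dots,2J\}$. Let $H$ consist of the $2^J$ releases that use $M^*$ samples and publish all observed labels except those of a chosen subset of $B$.

For $j\in B$ we have $\pi_j\asymp1/M^*$ and $\ell_j(M^*)\asymp1$, with constants independent of $\eta$. Moreover $\pi_j\le1/2$, and $N\pi_j\ge1$ because $M^*=o(N)$. Skills outside $B$ contribute a mean-zero term to $S_n$ that is common to all releases in $H$. Therefore

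$$G_n(H)=\sum_{j\in B}\ell_j(M^*)\,\mathbb E(X_j)_+,\qquad X_j=\sum_{i\le n}\big(\theta_i\mathbf 1\{z_i=j\}-\bar\theta\pi_j\big).$$

For $n\ge N$, we have $sn\pi_j/2\le\mathbb EX_j^2\le n\pi_j$ and $\mathbb EX_j^4\le n\pi_j+3(n\pi_j)^2\le4(n\pi_j)^2$. By (6), $\mathbb E(X_j)_+\asymp\sqrt{n\pi_j}$, and so

$$G_n(H)\asymp\sqrt n\,(M^*)^{1/2-\alpha}\qquad\text{for all }n\ge N.$$

The decay condition thus holds with a constant $K$, and we may take $R\asymp G_N(H)$. Then

$$\frac R{M^*}\asymp\frac{\sqrt N}{(M^*)^{1/2+\alpha}}\ge\eta^{-1/2-\alpha}.$$

Choose $\eta$ small enough that $R\ge10M^*$. For large $N$ we also have $R\ge64\ln N$, so Theorem 1(b) applies.

The resulting menu has expected loss at most

$$\sum_j\pi_j(1-\pi_j)^{M^*}+\sum_{j\in B}\pi_j+N^{-2}.$$

The first sum is at most $\sum_j\min\{\pi_j,1/M^*\}\le(M^*)^{-\alpha}/\alpha$ by (7). The second is of order $J/M^*\asymp(M^*)^{-\alpha}$. The total is $O(N^{-\alpha/(1+2\alpha)})$. ∎

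## B Supplementary Sections

### B.1 Related Work

The setting comes from Wang et al. (2025): contributions in kind, private costs, and rewards limited by the data collected. So does the plan of solving a first-moment problem and mapping its solution back. Their contracts require that different parties can be given different models or data. The same is true of the schemes of Sim et al. (2020), Karimireddy, Guo, and Jordan (2022), and Hakim, Papadimitriou, and Yannakakis (2026).

The closest results without exclusion concern public projects with one-dimensional values. Mailath and Postlewaite (1990) prove that provision fails in large economies, and Al-Najjar and Smorodinsky (2000) bound the influence of individuals on a collective outcome. Proposition 1 is a version of their argument about pivotal parties. Gopalan, Nisan, and Roughgarden (2015) relate the optimal revenue of a binary project to first-level Fourier coefficients. Xi and Xie (2021) establish the $\sqrt N$ threshold with a rule that compares total reported value with its mean, and our pivot rule extends that idea to arbitrary classes. They obtain dominant strategies with a budget balanced in expectation, whereas we obtain Bayesian incentives with a budget met in every realization. Fang and Norman (2006) achieve approximate efficiency by linking many independent decisions with a veto game. In our model the release goes ahead although many parties stay out. We know of no earlier characterization, for general outcome classes and multi-dimensional types, of what can be raised without exclusion.

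Yuan et al. (2022) define the *participation gap* of a federated model and suggest that it measures the incentive to join. The quantity $g_N$ is the largest expected participation gap available in a class, with parties weighted by inverse cost. Theorem 1 makes their suggestion precise in both directions.

Several of our tools are classical. The incentive argument for pivot contracts is the standard one for affine maximizers (Clarke 1971; Roberts 1979). Resampling types to preserve their distribution follows Hartline and Lucier (2010). Entry fees appear in Yao (2015), and logarithmically spread random prices in Balcan, Blum, and Mansour (2008), among others. Proposition 6 combines an equal-revenue distribution with the payment bound of Myerson (1981). The parity in Proposition 3 is the device behind additive secret sharing. Our additions are the telescoping bound (5), its combination with the entry-fee fixed point, the use of parity to obtain exact feasibility, and the two laws of Section 6.

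### B.2 Limitations and Future Work

> **TL;DR**
>
> **Q:** Which assumptions do the results depend on?
>
> **A:** The upper bounds need some parties to be inactive. The contracts need a known population and parties who report independently.

**Inactive parties.** If everyone is certain to be active and to value the model, the coordinator can threaten to cancel after a single refusal. With identical parties this raises $\Theta(N)$ although the gap is zero. Some dependence on $q$ in Theorem 1(a) is therefore necessary.

**Knowledge and computation.** Like those of Wang et al., our contracts use the type distribution exactly. We do not show that they tolerate errors in it. We also make no claim of efficient computation, in particular for the fixed point in Proposition 5.

**Equilibrium.** Truthful reporting is a Bayes–Nash equilibrium, and there may be others. Copying and resale of the release are harmless, since everyone already has it. Coordinated misreporting, private exchange of raw data and fabricated contributions lie outside the model.

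**Partial leakage.** We treat the case in which every reward reaches every party. Characterizing the budget when models leak only along a network of parties remains open.
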